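# Facility Location for Selfish Commuters with Nondecreasing Lipschitz Costs: Exact Equilibria and a Nearly ETH-Tight Additive Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Facility Location for Selfish Commuters we open facilities in a network, pay their opening costs, and pay the cost of the equilibrium flow that travels to them. Consider directed networks with $n$ nodes, unit total demand, nondecreasing $a$-Lipschitz edge costs and paths of at most $M$ edges. For one source, Lianeas, Mertzanidis and Nikolidaki reach additive error $\epsilon$ in time $|\mathcal P|^{O(a^2M^3/\epsilon^2)}\mathrm{poly}(n)$, where $\mathcal P$ is the set of paths, with the commuters only at an approximate equilibrium. We reach the same error at the exact equilibrium in time $n^{O(1+aM/\epsilon)}$. Under the Exponential Time Hypothesis this exponent is optimal up to a factor polylogarithmic in $aM/\epsilon$, even if approximate equilibria are allowed. For any number of sources and bounded $aM/\epsilon$, we give a polynomial-time algorithm that loses an additive $\epsilon$ and a factor $\ln|S|+O(1)$ on the opening cost, where $S$ is the set of sources. For centrally routed commuters with one source and convex total edge costs, randomized time $2^{O(aM/\epsilon)}$ times a polynomial suffices for additive error $\epsilon$.

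## 1 Introduction

A Facility Location problem balances the price of opening facilities against the distance that clients travel to them. In the classical models the distances are fixed in advance. On a road or communication network they depend on the traffic, and the traffic depends on where the facilities are.

Congestion Games describe this dependence. Each edge has a cost that varies with its load, and each agent takes a path that is cheapest given the choices of the others. The outcome is a Nash flow, which a planner can influence but cannot dictate.

Lianeas, Mertzanidis and Nikolidaki [18] combined the two models. In Facility Location for Selfish Commuters (*FLSC*) the planner chooses the facilities and the agents form a Nash flow. In Facility Location for Congesting Commuters (*FLCC*) the planner also chooses the flow. The objective in both is opening cost plus routing cost. Their paper has two main results, one for nondecreasing and one for nonincreasing edge costs. We improve the first and do not address the second.

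That result [18, Theorem 2] concerns directed single-source *FLSC* with unit demand, nondecreasing $a$-Lipschitz costs and paths of at most $M$ edges. In time $|\mathcal P|^{O(a^2M^3/\epsilon^2)}\mathrm{poly}(n)$ it finds facilities and an $\epsilon$-Nash flow of total cost at most $\mathrm{OPT}+\epsilon/2$. There can be $n^{\Theta(M)}$ paths, so in terms of $n$ the exponent is $O(a^2M^4/\epsilon^2)$. The cost guarantee refers to the approximate equilibrium selected by the algorithm.

**Contribution:** All our results assume a directed network, unit total demand, nondecreasing $a$-Lipschitz costs and paths of at most $M$ edges. Write $\Lambda=aM$.

Our main result rests on a structural fact. Every feasible set of facilities has a subset of size at most $|S|+8\Lambda/\epsilon$ under which the exact equilibrium cost of every source rises by at most $\epsilon$ (Theorem 1). Enumerating small sets then gives facilities of total cost at most $\mathrm{OPT}+\epsilon$, measured at the exact Nash flow, in time $n^{|S|+16\Lambda/\epsilon}$ times a polynomial (Theorem 2). For one source, the exponent drops from $O(a^2M^4/\epsilon^2)$ to $O(1+aM/\epsilon)$, and the equilibrium condition is no longer relaxed.

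Next we treat arbitrarily many sources, a case to which the method of [18] does not extend [18, Appendix B]. In time polynomial in the input size and $\Lambda/\epsilon$, we find a solution of cost at most
$$R^*+\bigl(\ln|S|+O(1+\Lambda^2/\epsilon^2)\bigr)B^*+\epsilon ,$$
where $R^*$ and $B^*$ are the routing and opening costs of an optimal solution (Theorem 3). The coefficient of $\ln|S|$ is optimal unless P = NP.

We then show that Theorem 2 is nearly optimal for one source. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced below $(\Lambda/\epsilon)/\mathrm{polylog}(\Lambda/\epsilon)$. This holds for $M=4$ and also for algorithms that return $\epsilon$-Nash flows (Theorem 5).

Finally, single-source *FLCC* with convex $x\ell_e(x)$ can be solved to additive error $\epsilon$ in randomized time $9^{\Lambda/\epsilon}$ times a polynomial (Theorem 6). Our hard instances satisfy this convexity condition, so their difficulty comes from selfishness.

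**Related Work:** The algorithm of [18] uses Barman's approximate Carathéodory theorem [2]. It follows the use of sparse approximate equilibria for Braess's paradox by Fotakis et al. [10] and Dimos et al. [6]. We sparsify the set of facilities instead of the flow, and we do not sample. The step count in Theorem 1 is inspired by sparsity bounds for the Frank–Wolfe method [5, 17]. The new ingredient is a process that removes small tolls one at a time, which controls the exact equilibrium cost of all sources simultaneously.

Several of our auxiliary lemmas are versions of known facts, and we prove them in the form we need. Lemma 1 applies the usual inequality for smooth convex functions to the potential of Beckmann et al. [3]; see Cheng and Jiang [4] for recent work on the cost of approximate equilibria. Lemma 3 is a maximum principle, related to the comparative statics of Galichon et al. [12]. Lemma 4 expresses that edges into a common sink are substitutes, as in Gale and Politof [11].

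Without congestion, logarithmic guarantees for nonmetric Facility Location are due to Hochbaum [15]. Young [21] showed that the logarithm need only multiply the opening cost. Our greedy analysis follows this line and Wolsey's [20]. Our greedy rule is driven by the potential, and we then transfer the guarantee to the equilibrium cost.

The lower bound starts from the hardness of sparse constraint satisfaction of Bafna et al. [1], which sharpens that of Guruswami et al. [14]. The idea of rewarding choices that share neighbors comes from the hardness of finding small Hall sets [13]. The algorithm for *FLCC* uses the classical encodings of disjoint paths by matchings [16] and of matchings by determinants [19], in the spirit of algebraic parameterized algorithms such as [9].

## 2 Preliminaries

An instance consists of a loopless directed network $G(V,E)$ with $n$ nodes and $m$ edges, sources $S\subseteq V$ with demands $w_s>0$, edge cost functions $\ell_e$, and opening costs $B_v\ge0$. We write $B(F)=\sum_{v\in F}B_v$. We assume $\sum_s w_s=1$. A total demand $W$ reduces to this case by using the functions $W\ell_e(Wx)$, which multiplies the Lipschitz constant by $W^2$.

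**Cost functions.** Each $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing and $a$-Lipschitz, where $a>0$ is given. It can be evaluated at rational points in polynomial time.

**Flows.** A *path* is a simple path that starts at a source; it may have no edges. We are given a bound $M\ge1$ on the number of edges of a path, and $\Lambda=aM$. A flow $x$ gives each path $P$ an amount $x_P\ge0$, with total $w_s$ on the paths from $s$. Let $x_e$ be the load of edge $e$ and $y_v$ the amount that ends at $v$. Then $x_e\le1$ and $\sum_e x_e\le M$.

**Costs.** The cost of a path is $\ell_P(x)=\sum_{e\in P}\ell_e(x_e)$. The routing cost is $RC(x)=\sum_e x_e\ell_e(x_e)$.

**Equilibria.** A set $F\subseteq V$ is *feasible* if every source can reach it. As in [18], a path is *used* if all its edges have positive load. A flow ending in $F$ is an *$\epsilon$-Nash flow* for $F$ if every used path to $F$ costs at most $\epsilon$ more than the cheapest path from the same source to $F$. For $\epsilon=0$ it is a *Nash flow*. In that case it is equivalent to impose the condition only on paths with $x_P>0$.

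**Tolls.** As a tool, we let agents stop at any node $v$ by paying a toll $p_v\in[0,\infty]$. We only consider toll vectors under which every source can reach a finite toll. The *tolled cost* of a path $P$ ending at $v$ is $\ell_P(x)+p_v$. A flow is an *equilibrium for $p$* if each path with $x_P>0$ has minimum tolled cost for its source. The equilibria are exactly the minimizers of the convex potential [3]
$$\Phi_p(x)=\sum_e\int_0^{x_e}\ell_e(z)\,dz+\sum_v p_vy_v \qquad(\infty\cdot0=0).$$
Let $\phi(p)$ be the minimum of $\Phi_p$. Let $L_s(p)$ be the equilibrium tolled cost of source $s$, and let $R(p)=\sum_s w_sL_s(p)$. Lemma 1(i) below, with $\delta=0$, shows that these values are the same for all equilibria. Since $0\le x_e\ell_e(x_e)-\int_0^{x_e}\ell_e\le ax_e/2$, we have
$$R(p)-\Lambda/2\le\phi(p)\le R(p).\tag{1}$$

**Solutions and Objective.** We identify a feasible set $F$ with the toll vector that is $0$ on $F$ and $\infty$ elsewhere. Thus $R(F)$ is the routing cost of every Nash flow for $F$. In *FLSC* a solution is a feasible set $F$, its cost is $C(F)=B(F)+R(F)$, and $\mathrm{OPT}$ is the minimum cost. In *FLCC* we minimize $B(F)+RC(x)$ over sets $F$ and all flows $x$ ending in $F$.

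The following lemma turns a small difference in potential into a small difference in costs.

**Lemma 1.** *Let $p'\le p$, let $x'$ be an equilibrium for $p'$, and let $x$ be a flow with $\delta=\Phi_p(x)-\phi(p')$ finite. Then*

*(i) $|\ell_P(x)-\ell_P(x')|\le\sqrt{2\Lambda\delta}$ for every path $P$;*

*(ii) $RC(x)+\sum_v p_vy_v\le R(p')+\delta+\sqrt{2\Lambda\delta}$.*

*Proof.* Let $\Delta_e=\ell_e(x_e)-\ell_e(x'_e)$ and
$$\Gamma=\sum_e x_e\ell_e(x'_e)+\sum_v p_vy_v-R(p').$$
Under the loads $x'$ and the tolls $p\ge p'$, every path from $s$ has tolled cost at least $L_s(p')$. Hence $\Gamma\ge0$. Expanding the potentials gives
$$\delta=\Gamma+\sum_e\int_{x'_e}^{x_e}\bigl(\ell_e(z)-\ell_e(x'_e)\bigr)dz\ \ge\ \Gamma+\sum_e\frac{\Delta_e^2}{2a}.$$
The inequality holds because, by monotonicity and the Lipschitz condition, each integral is at least the area of a triangle of height $|\Delta_e|$ and base $|\Delta_e|/a$. Cauchy–Schwarz over the at most $M$ edges of $P$ gives (i). Averaging (i) with weights $x_P$ and using $\Gamma\le\delta$ gives (ii). ∎

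Equilibria may be irrational, so our algorithms compare solutions through estimates. The next lemma is standard and is proved in Appendix A.

**Lemma 2.** *Given $p$ and $\eta>0$, we can compute $\phi(p)$, $R(p)$ and all $L_s(p)$ to additive error $\eta$, deterministically and in time polynomial in the input size and $\Lambda/\eta$. For a feasible set $F$, we can also compute in this time an $\eta$-Nash flow of routing cost at most $R(F)+\eta$.*

## 3 Instances with Few Sources

We first show that lowering tolls never hurts a source. We use this to prove that few facilities suffice, and we close the section with the algorithm.

### Lower Tolls Help Every Source

Making an edge cheaper can raise the equilibrium cost, as in Braess's paradox. Making a destination cheaper cannot.

**Lemma 3.** *If $p'\le p$, then $L_s(p')\le L_s(p)$ for every $s\in S$.*

*Proof.* Let $x$ and $x'$ be equilibria for $p$ and $p'$. Let $\pi_v$ be the least tolled cost of a walk starting at $v$ under $x$ and $p$, so that $\pi_s=L_s(p)$. For $e=(u,v)$ we have $\pi_u\le\ell_e(x_e)+\pi_v$, with equality if $x_e>0$. Also $\pi_v\le p_v$, with equality if $y_v>0$. Define $\pi'$ in the same way from $x'$ and $p'$. It is finite wherever $\pi$ is.

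Let $U=\{v:\pi'_v>\pi_v\}$. We make three observations.

- If $e=(u,v)$ leaves $U$ and $x_e>0$, then $\ell_e(x'_e)\ge\pi'_u-\pi'_v>\pi_u-\pi_v=\ell_e(x_e)$. Hence $x'_e>x_e$.
- If $e=(u,v)$ enters $U$ and $x'_e>0$, then $\ell_e(x'_e)=\pi'_u-\pi'_v<\pi_u-\pi_v\le\ell_e(x_e)$. Hence $x'_e<x_e$.
- If $v\in U$ then $y_v=0$, since otherwise $\pi_v=p_v\ge p'_v\ge\pi'_v$.

Write $\mathrm{out}$ and $\mathrm{in}$ for the sets of edges leaving and entering $U$. Flow conservation gives
$$x(\mathrm{out})-x(\mathrm{in})=\sum_{s\in S\cap U}w_s=x'(\mathrm{out})-x'(\mathrm{in})+\sum_{v\in U}y'_v.$$
If $x(\mathrm{out})>0$, the observations make the right side strictly larger than the left. So $x(\mathrm{out})=0$, the middle sum is at most zero, and $U$ contains no source. ∎

### Few Facilities Suffice

Given a set of facilities, we charge a toll $\epsilon$ at each of them. As long as some agents pay a toll, we remove one toll that is being paid. The freed facility either makes a source noticeably better off or attracts enough traffic to congest a path to it. Neither event can happen often.

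**Theorem 1.** *For every feasible $F$ and every $\epsilon>0$ there is a feasible $K\subseteq F$ with $|K|\le|S|+8\Lambda/\epsilon$ such that*
$$L_s(F)\le L_s(K)\le L_s(F)+\epsilon\qquad\text{for all }s\in S.$$

*Proof.* For $K\subseteq F$, let $p^K$ be $0$ on $K$, $\epsilon$ on $F\setminus K$, and $\infty$ outside $F$. A common toll on all of $F$ does not change the equilibria. Hence
$$L_s(p^\emptyset)=L_s(F)+\epsilon\qquad\text{and}\qquad\phi(p^\emptyset)=\phi(F)+\epsilon.$$
As $K$ grows, $\phi(p^K)$ does not increase. By Lemma 3, neither does any $L_s(p^K)$. Since $p^F$ is the toll vector of $F$, each of these quantities decreases by at most $\epsilon$ in total.

Start with $K=\emptyset$. Let $x$ be an equilibrium for $p^K$. If some path $P$ with $x_P>0$ leads from a source $s$ to a node $v\in F\setminus K$, replace $K$ by $K'=K\cup\{v\}$ and repeat.

Consider such a step, and let $x'$ be an equilibrium for $p^{K'}$. We have
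$$L_s(p^K)=\ell_P(x)+\epsilon\qquad\text{and}\qquad L_s(p^{K'})\le\ell_P(x').$$
There are two cases.

1. $L_s$ drops by more than $\epsilon/2$. This happens at most once for each source.
2. $L_s$ drops by at most $\epsilon/2$. Then $\ell_P(x')-\ell_P(x)\ge\epsilon/2$, and Lemma 1(i) gives $\phi(p^K)-\phi(p^{K'})\ge\epsilon^2/(8\Lambda)$. This happens at most $8\Lambda/\epsilon$ times.

So the process stops with $|K|\le|S|+8\Lambda/\epsilon$. At that point all of $x$ ends in $K$ and travels on cheapest paths to $K$. Thus $K$ is feasible, $x$ is a Nash flow for $K$, and $L_s(K)=L_s(p^K)\in[L_s(F),L_s(F)+\epsilon]$. ∎

Both terms in the size bound are needed, up to the constant. Isolated sources need one facility each. For the second term, let one source be joined to many facilities by disjoint paths of $M$ edges of cost $ax$. Then $L_s(K)=\Lambda/|K|$.

### The Algorithm

**Algorithm 1: The approximation scheme**

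1. For every feasible $K$ with $|K|\le|S|+16\Lambda/\epsilon$, estimate $C(K)$ to within $\epsilon/4$ using Lemma 2.
2. Return the set with the smallest estimate.

**Theorem 2.** *Consider a directed FLSC instance with unit total demand, nondecreasing $a$-Lipschitz costs and paths of at most $M$ edges. For every $\epsilon>0$, Algorithm 1 returns a set $F$ with $C(F)\le\mathrm{OPT}+\epsilon$. Its running time is $n^{|S|+16aM/\epsilon}$ times a polynomial in the input size and $aM/\epsilon$.*

*Proof.* Apply Theorem 1 with error $\epsilon/2$ to an optimal set. The resulting subset has no larger opening cost, so its total cost is at most $\mathrm{OPT}+\epsilon/2$. The algorithm examines this subset, and comparing estimates loses at most another $\epsilon/2$. The time bound follows because there are at most $n^k$ nonempty sets of size at most $k$. ∎

To obtain the output format of [18], run the algorithm with error $\epsilon/4$ and apply Lemma 2 with $\eta=\epsilon/4$.

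For one source and fixed $a$ and $\epsilon$, the algorithm examines $2^{o(n)}$ sets whenever $M=o(n)$. The bound of [18] gives no gain over trying all $2^n$ sets once $M$ is of order $n^{1/3}$.

## 4 Instances with Many Sources

When $|S|$ is large we open facilities greedily, measuring progress by the potential. For a toll vector $p$, let $p[K]$ be obtained by setting the tolls on $K$ to zero.

**Lemma 4.** *For every $T\subseteq V$,*
$$\phi(p)-\phi(p[T])\le\sum_{v\in T}\bigl(\phi(p)-\phi(p[\{v\}])\bigr).$$

*Proof.* Add a sink $t$, and add an edge $(v,t)$ of constant cost $p_v$ for each finite toll. For each $v\in T$ also add a *free* edge $(v,t)$ of cost zero. Let $\Phi$ be the potential on edge flows in this network. Removing cycles from an edge flow does not increase $\Phi$.

Let $x$ represent an equilibrium for $p$, so that it uses no free edge. Let $x'$ represent an equilibrium for $p[T]$. Decompose the circulation $x'-x$ into simple cycles that agree with it in sign on every edge. Each cycle enters $t$ at most once and can traverse a free edge only towards $t$. So it contains at most one free edge.

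Grouping the cycles gives $x'-x=z^0+\sum_{v\in T}z^v$, where $z^0$ uses no free edge and the only free edge used by $z^v$ is that of $v$. Each $x+z^i$ lies coordinatewise between $x$ and $x'$, and is therefore a feasible edge flow.

A convex function vanishing at $0$ is superadditive on arguments of equal sign. Applying this on each edge gives
$$\Phi(x')-\Phi(x)\ge\sum_{i\in\{0\}\cup T}\bigl(\Phi(x+z^i)-\Phi(x)\bigr).$$
The lemma follows from $\Phi(x+z^0)\ge\phi(p)=\Phi(x)$ and $\Phi(x+z^v)\ge\phi(p[\{v\}])$. ∎

### The Algorithm

We guess the largest opening cost $\beta$ in a good solution. Each source may temporarily stay where it is, paying a toll high enough to finance a facility of its own. We then open facilities greedily, and finally replace the tolls that are still paid by such facilities.

Let $\kappa=\max\{1,\Lambda/\epsilon\}$ and $\eta=\epsilon/(48\kappa n)$. All estimates below come from Lemma 2 with error $\eta$.

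**Algorithm 2: Greedy opening with tolls**

1. Let $Z=\{v:B_v=0\}$. If $Z$ is feasible, make it a candidate.
2. For each positive opening cost $\beta$ such that $V_\beta=\{v:B_v\le\beta\}$ is feasible:
   - (a) For $s\in S$, let $v_s$ be a node of $V_\beta$ nearest to $s$ under the lengths $\ell_e(0)$, and let $d_s$ be its distance. Set $p_s=d_s+\Lambda+\beta/w_s$. Set $p_v=\infty$ for $v\notin S$.
   - (b) Let $\hat\phi(K)$ be the estimate of $\phi(p[K])$, and set $K_0=Z$. While $K_i\ne V_\beta$, form $K_{i+1}$ by adding the node $v\in V_\beta\setminus K_i$ that maximizes $\bigl(\hat\phi(K_i)-\hat\phi(K_i\cup\{v\})\bigr)/B_v$.
   - (c) For each $i$, let $S_i$ contain the sources for which the estimate of $L_s(p[K_i])$ is at least $p_s-\eta$. Make $F_i=K_i\cup\{v_s:s\in S_i\}$ a candidate.
3. Return the candidate with the smallest estimated cost.

### The Analysis

We first check that the tolls pay for the facilities added in step 2(c).

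**Lemma 5.** *Each $F_i$ is feasible, and $C(F_i)\le B(K_i)+R(p[K_i])+2\eta$.*

*Proof.* For $s\notin S_i$, Lemma 3 gives $L_s(p[F_i])\le L_s(p[K_i])<p_s$. For $s\in S_i$, all loads are at most $1$, so the path to $v_s$ gives
$$L_s(p[F_i])\le d_s+\Lambda=p_s-\beta/w_s\le L_s(p[K_i])+2\eta-\beta/w_s.$$
From every source $s$ there is thus a path of tolled cost less than $p_s$. Consequently no flow ends outside $F_i$ in an equilibrium for $p[F_i]$. That equilibrium is a Nash flow for $F_i$.

Summing the bounds with weights $w_s$ gives $R(F_i)\le R(p[K_i])+2\eta-\beta|S_i|$. Finally, $B(F_i)\le B(K_i)+\beta|S_i|$. ∎

Fix a feasible set $F^*$, and write $R^*=R(F^*)$ and $B^*=B(F^*)$.

**Lemma 6.** *Suppose $B^*>0$ and $\beta=\max_{v\in F^*}B_v$. Then some index $j$ satisfies*
$$R(p[K_j])\le R^*+3\kappa B^*+\epsilon/2\qquad\text{and}\qquad B(K_j)\le(\ln|S|+20\kappa^2)B^*.$$

*Proof.* Put $\tau=B^*+\epsilon/(12\kappa)$. Then $\beta\le\tau$, $4n\eta\le\tau$, and $\Lambda\le\kappa\epsilon\le12\kappa^2\tau$. By (1) and Lemma 3,
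$$\phi(p[K])\le R(p[K])\le R^*\qquad\text{whenever }K\supseteq F^*.\tag{2}$$
Hence there is a first index $j$ with $R(p[K_j])\le R^*+\tau+\sqrt{2\Lambda\tau}$. The AM–GM inequality gives $\sqrt{2\Lambda\tau}\le\epsilon/4+2\kappa\tau$. So
$$\tau+\sqrt{2\Lambda\tau}\le\epsilon/4+3\kappa\tau=\epsilon/2+3\kappa B^*,$$
which proves the first claim.

The second claim is trivial if $j=0$, so assume $j\ge1$. Define
$$h_i=\hat\phi(K_i)-R^*\qquad\text{and}\qquad\delta_i=\phi(p[K_i])-\phi(p[K_i\cup F^*]).$$
For $i<j$ we have the following bounds.

- $\delta_i>\tau$. Otherwise Lemma 1(ii) and (2) would contradict the choice of $j$.
- $\delta_i\ge h_i-\eta$, by (2).
- $h_i\ge-\Lambda/2\ge-6\kappa^2\tau$, by (1) and $R(p[K_i])>R^*+\tau$.

Also, letting all agents stay at their sources shows that $\phi(p[K_0])\le\sum_s w_sp_s$. Since $d_s\le L_s(F^*)$, we get
$$h_0\le\Lambda+|S|\beta+\eta\le(12\kappa^2+|S|+1)\tau.$$

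Let $i<j$, and let $b_i$ be the opening cost of the node added to $K_i$. By Lemma 4, the estimated gains of the nodes in $F^*\setminus K_i$ sum to at least $\delta_i-2n\eta$. Their opening costs sum to at most $B^*$. The greedy choice therefore satisfies
$$h_i-h_{i+1}\ge\frac{b_i}{B^*}(\delta_i-2n\eta)\ge\frac{b_i}{B^*}\,g(h_i),\qquad\text{where } g(z)=\max\{z-\tau,\ \tau/2\}.$$
Since $g$ is nondecreasing, $b_i\le B^*\int_{h_{i+1}}^{h_i}dz/g(z)$. Sum this over $i\le j-2$, and use $b_{j-1}\le\beta\le B^*$:
$$\frac{B(K_j)}{B^*}\le1+\int_{-6\kappa^2\tau}^{(12\kappa^2+|S|+1)\tau}\frac{dz}{g(z)}=4+12\kappa^2+\ln\bigl(24\kappa^2+2|S|\bigr).$$
The logarithm is at most $\ln|S|+\ln(26\kappa^2)\le\ln|S|+4\kappa^2$, which proves the second claim. ∎

**Theorem 3.** *Consider a directed FLSC instance with any number of sources, unit total demand, nondecreasing $a$-Lipschitz costs and paths of at most $M$ edges. Let $\epsilon>0$ and $\kappa=\max\{1,aM/\epsilon\}$. Algorithm 2 runs in time polynomial in the input size and $\kappa$. It returns a set $F$ such that, for every feasible $F^*$,*
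$$C(F)\le R(F^*)+(\ln|S|+23\kappa^2)\,B(F^*)+\epsilon.$$

*Proof.* If $B^*=0$, then $F^*\subseteq Z$, and $C(Z)\le R^*$ by Lemma 3. Otherwise Lemmas 5 and 6 give a candidate of cost at most $R^*+(\ln|S|+23\kappa^2)B^*+\epsilon/2+2\eta$. Step 3 loses at most another $2\eta$, and $4\eta\le\epsilon/2$. The algorithm calls Lemma 2 $O(n^3)$ times. ∎

The coefficient of $\ln|S|$ cannot be lowered unless P = NP, even for $a=M=\epsilon=1$. To see this, encode Set Cover by making each element a source, with zero-cost edges to the sets that contain it. Give the sets opening cost $1$ and the elements a prohibitive opening cost. For every fixed $\gamma>0$, it is NP-hard to approximate Set Cover within $(1-\gamma)\ln|S|$ [7].

## 5 Hard Instances with a Single Source

Call an algorithm a *relaxed scheme* if, given an *FLSC* instance and $\epsilon>0$, it returns a set $F$ and an $\epsilon$-Nash flow $x$ for $F$ with $B(F)+RC(x)\le\mathrm{OPT}+\epsilon$. The algorithm of [18] is a relaxed scheme. By Lemma 2, any algorithm with the guarantee of Theorem 2 also yields one.

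A 2-CSP has variables over an alphabet $\Sigma$ and constraints, each of which lists the allowed pairs of values for two distinct variables. We use the following result.

**Theorem 4 ([1]).** *Assuming ETH, there is a constant $c_0$ such that no algorithm running in time $|\Sigma|^{k/\log^{c_0}k}$ can decide whether a 2-CSP with $k$ variables and $O(k)$ constraints is satisfiable or has no assignment satisfying more than half of its constraints.*

### The Construction

Take a 2-CSP with $q$ constraints in which variable $i$ occurs $d_i\ge1$ times. Fix $\gamma\in(0,1]$, and put $A=200/\gamma$ and $\eta=\gamma/20$. A *triple* $\sigma=(c,\alpha,\beta)$ consists of a constraint $c$ on variables $(i,j)$ and a pair $(\alpha,\beta)$ allowed by $c$.

The network has a source $s$, two nodes $h$ and $o$, a node $u_{i,\alpha}$ for each variable and value, a node $g_c$ for each constraint, and nodes $z_\sigma,t_\sigma$ for each triple. With $r^+=\max\{r,0\}$, the edges are as follows.

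| Edge | Cost at load $x$ |
|---|---|
| $(s,h)$ | $x/q$ |
| $(h,o)$ | $2$ |
| $(h,u_{i,\alpha})$ | $\bigl(2+A(x/d_i-1)\bigr)^+$ |
| $(s,g_c)$ | $14+A(x-1)^+$ |
| $(u_{i,\alpha},z_\sigma)$, $(u_{j,\beta},z_\sigma)$, $(g_c,z_\sigma)$ for $\sigma=(c,\alpha,\beta)$ | $0$ |
| $(z_\sigma,t_\sigma)$ | $A(x-3)^+$ |

Opening $o$ is free, opening $t_\sigma$ costs $3/(4q)$, and opening any other node costs $15$. For now the demand is $13q$, and the *value* of a pair $(F,x)$ is $B(F)+RC(x)/(13q)$. We normalize at the end.

The planner wants to draw traffic away from $(s,h)$ and onto the edges $(s,g_c)$. Agents heading for $t_\sigma$ prefer to go through $h$ until the two $u$-nodes of $\sigma$ are congested. If the open triples agree on their variables, they share their $u$-nodes, and few facilities suffice to congest them.

### The Analysis

**Lemma 7.** *If the 2-CSP is satisfiable, some set $F$ has a Nash flow of value $14.75$.*

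*Proof.* Open $o$, and open $t_\sigma$ for the $q$ triples of a satisfying assignment. Send one unit along each of the three paths to each open $t_\sigma$. Send the remaining $10q$ units to $o$.

The edge $(s,h)$ has load $12q$. Each chosen edge $(h,u_{i,\alpha})$ has load $d_i$ and cost $2$. Every path to an open facility therefore costs exactly $14$. The opening cost is $3/4$. ∎

**Lemma 8.** *If every assignment satisfies at most $(1-\gamma)q$ constraints, then every set $F$ with an $\eta$-Nash flow $x$ has value greater than $14.75+\eta$.*

*Proof.* Suppose that the value is at most $14.75+\eta$, which is less than $15$. Then $F$ consists of some number $N$ of nodes $t_\sigma$, and possibly $o$. Let $L$ be the cost of a cheapest path to $F$. Then
$$L+\frac{3N}{4q}\le14.75+\eta.\tag{3}$$
Every path that carries flow costs at most $L+\eta<15$. So each edge $(s,g_c)$ has load at most $1+1/A$, and each edge $(z_\sigma,t_\sigma)$ has load at most $3+15/A$.

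Let $Y\le(1+1/A)q$ be the total load on the edges $(s,g_c)$. We derive contradictory bounds on $4Y-3N$.

*The lower bound.* The edge $(s,h)$ has load $13q-Y>0$, so $L+\eta\ge12-1/A$. By (3), $N\le4q$. The nodes $t_\sigma$ thus absorb at most $4q(3+15/A)<13q$ units. Hence $o$ is open and the path $s,h,o$ carries flow. This gives
$$(13-Y/q)+2\le L+\eta.\tag{4}$$
Combining (3) and (4),
$$4Y-3N\ge(1-8\eta)q=(1-0.4\gamma)q.\tag{5}$$

*The upper bound.* Call a triple $\sigma=(c,\alpha,\beta)$ *active* if $(g_c,z_\sigma)$ has positive load. Then $t_\sigma$ is open. The edge $(z_\sigma,t_\sigma)$ costs less than $1$, since $(s,g_c)$ costs at least $14$. Let $\Sigma_i$ be the set of values that active triples give to variable $i$.

For $\alpha\in\Sigma_i$, take an active triple $\sigma$ that gives $i$ the value $\alpha$. The path $s,h,u_{i,\alpha},z_\sigma,t_\sigma$ costs at least $L$. By (4), its part after $h$ costs at least $2-\eta$. So the edge $(h,u_{i,\alpha})$ has positive cost, and its load exceeds $(1-2/A)d_i$.

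All flow through the $g$-nodes and the $u$-nodes ends at the open nodes $t_\sigma$. Therefore
$$(3+15/A)N\ge Y+(1-2/A)D,\tag{6}$$
where
$$D=\sum_i d_i|\Sigma_i|=\sum_{c\text{ on }(i,j)}\bigl(|\Sigma_i|+|\Sigma_j|\bigr).$$

Let $q'$ be the number of constraints that have an active triple. Since $Y\le(1+1/A)q'$, we have $q'\ge Y-q/A$. Each of these constraints contributes at least $2$ to $D$. Those that contribute exactly $2$ are all satisfied by any assignment that gives $i$ the unique value in $\Sigma_i$ whenever $|\Sigma_i|=1$. There are at most $(1-\gamma)q$ of them, so $D\ge3q'-(1-\gamma)q$.

This lower bound on $D$ is at most $3q$. Hence (6) gives
$$(3+15/A)N\ge Y+3q'-(1-\gamma)q-6q/A\ge4Y-(1-\gamma)q-9q/A.$$
Using $N\le4q$, we get $4Y-3N\le(1-\gamma+69/A)q=(1-0.655\gamma)q$. This contradicts (5). ∎

**Theorem 5.** *Consider single-source FLSC with unit demand on acyclic directed networks, with $M=4$ and nondecreasing, convex, piecewise linear, $1$-Lipschitz costs. Let $r=1/\epsilon$.*

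*(i) Assuming ETH, there is a constant $c_1$ such that no relaxed scheme runs in time $n^{O(r/\log^{c_1}r)}$ for all sufficiently large $r$.*

*(ii) Unless FPT = W[1], no relaxed scheme runs in time $f(r)\,n^{O(1)}$ for a computable function $f$.*

*Proof.* Rescale the demand to $1$. Replace each $\ell_e(x)$ by $\ell_e(13qx)/(13qA)$, and divide the opening costs by $13qA$. The resulting instance has the stated form and $O(q|\Sigma|^2)$ nodes. Total costs in it are the values above divided by $13qA$.

Run a relaxed scheme with any
$$\epsilon\le\frac{\eta}{13qA}=\frac{\gamma^2}{52000\,q}.$$
By Lemmas 7 and 8, the cost of its output distinguishes satisfiable instances from those in which at most $(1-\gamma)q$ constraints can be satisfied.

For (i), take the instances of Theorem 4, with $\gamma=1/2$ and $r=\Theta(k)$. We may assume $|\Sigma|\ge2$, so $n\le|\Sigma|^{O(\log k)}$. With $c_1=c_0+2$, the running time would be $|\Sigma|^{O(k/\log^{c_0+1}k)}$. This contradicts Theorem 4.

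For (ii), write the W[1]-hard problem $k$-Clique [8] as a 2-CSP with $k$ variables and $q=\binom k2$ adjacency constraints. Take $\gamma=1/q$ and $r=52000\,q^3$. ∎

The same lower bound applies to the dependence on $M$. Replace every edge by $j$ copies in series, multiply the opening costs by $j$, and make the new nodes prohibitively expensive. This multiplies both $M$ and the admissible error by $j$. With $j=\Theta(k)$, ETH rules out time $n^{O(M/\log^{c_1}M)}$ even for fixed $a$ and $\epsilon$.

## 6 Instances with Congesting Commuters

In this section the planner controls the flow. There is one source $s$, and each $f_e(x)=x\ell_e(x)$ is assumed convex. We delete the nodes that $s$ cannot reach and set $k=\lceil2\Lambda/\epsilon\rceil$.

An *integral solution* is an integral edge flow $X$, with $X_e\le k$, that sends $k$ units from $s$. If $j_v$ units end at $v$, its cost is
$$\sum_e f_e(X_e/k)+\sum_{v:\,j_v>0}B_v.$$
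Scaling by $1/k$ and removing cycles gives an *FLCC* solution of no greater cost.

**Lemma 9.** *Some integral solution costs at most $\epsilon/2$ more than the FLCC optimum.*

*Proof.* Let $(F^*,x^*)$ be optimal. By the integrality of flow polytopes, $kx^*$ is the expectation of a random integral flow $X$ from $s$ to $F^*$ with $X_e\le\lceil kx^*_e\rceil$. Hence
$$\mathbf E\,f_e(X_e/k)\le x^*_e\bigl(\ell_e(x^*_e)+a/k\bigr).$$
Summing over the edges, the expected loss is at most $\Lambda/k\le\epsilon/2$. ∎

**Lemma 10.** *With probability at least $2/3$, an integral solution within $\epsilon/2$ of the cheapest one can be found in time $3^k$ times a polynomial in $k$ and the input size.*

*Proof.* We first reduce to small integer weights. Let $d_v$ be the distance from $s$ to $v$ under the lengths $\ell_e(0)$, and let $U=\min_v(B_v+d_v)$. For $e=(u,v)$ and $1\le i,j\le k$, put
$$c_{e,i}=f_e\bigl(\tfrac ik\bigr)-f_e\bigl(\tfrac{i-1}k\bigr)-\tfrac{d_v-d_u}{k},\qquad b_{v,j}=B_v+\tfrac jk(d_v-U),\qquad b_{v,0}=0.$$
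We have $c_{e,1}\ge0$, and $c_{e,i}$ is nondecreasing in $i$ by convexity. Also $b_{v,j}\ge\frac jk(B_v+d_v-U)\ge0$. By flow conservation, the cost of an integral solution equals
$$U+\sum_e\sum_{i\le X_e}c_{e,i}+\sum_v b_{v,j_v}.$$

Replace each edge $e$ by $k$ parallel unit-capacity *arcs* with weights $c_{e,1},\dots,c_{e,k}$. Regard "$j$ units end at $v$" as an *option* of weight $b_{v,j}$. Since the first $X_e$ arcs of $e$ are the lightest, it suffices to minimize the total weight of the arcs and options used.

Sending all units along a shortest path to a node attaining $U$ has weight at most $\Lambda$. So we may discard arcs and options heavier than $\Lambda$. Round the remaining weights up to multiples of $\epsilon/(2(km+n))$, which loses at most $\epsilon/2$. In this unit the weights are polynomially bounded integers, and we keep the same names for them.

Next we encode the solutions in a polynomial over a field of characteristic $2$. Form a matrix $Q$ whose rows and columns have locations in $V$:

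- The rows are $k$ tokens, located at $s$, and the arcs, located at their heads.
- The columns are the arcs, located at their tails, and slots $(v,1),\dots,(v,k)$ of weight zero, located at each node $v$.
- If row $\rho$ and column $\nu$ have the same location, the entry is $\xi_{\rho\nu}z^{\mathrm{weight}(\nu)}$, with a separate variable $\xi_{\rho\nu}$.
- The entry pairing an arc with itself is $1$. All other entries are $0$.

For a choice $\mathbf j=(j_v)$ of available options with $\sum_v j_v=k$, let $Q_{\mathbf j}$ be the square submatrix with all arc columns and the first $j_v$ slots of each $v$. In a nonzero term of $\det Q_{\mathbf j}$, the arcs not paired with themselves form a flow that sends $j_v$ units to each $v$. Indeed, the pairing at each location expresses flow conservation. Every such flow arises, and the exponent of $z$ is its arc weight.

Different terms, including those for different $\mathbf j$, have different monomials in $\xi$. So the minimum weight is the least exponent of $z$ in
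$$H=\sum_{\mathbf j}z^{\sum_v b_{v,j_v}}\det Q_{\mathbf j}.$$

We now evaluate $H$ at any point where the arc-by-arc block $Q_0$ is invertible. Let $T$ be the Schur complement of $Q_0$. Its rows are the tokens, its columns are the slots, and $\det Q_{\mathbf j}=\det Q_0\cdot\det T_{\mathbf j}$. For a set $J$ of tokens, let $T[J,v]$ be the submatrix with rows $J$ and the first $|J|$ slots of $v$.

Number the nodes $1,\dots,n$. Set $D_0(\emptyset)=1$, set $D_0(I)=0$ for nonempty sets $I$ of tokens, and define
$$D_v(I)=\sum_{J\subseteq I}D_{v-1}(I\setminus J)\,z^{b_{v,|J|}}\det T[J,v],$$
omitting discarded options. Laplace expansion, which has no signs in characteristic $2$, gives $H=\det Q_0\cdot D_n(\{1,\dots,k\})$. The recursion has at most $3^k$ terms per node.

Substitute random values for $\xi$ from a sufficiently large field of polynomial size. Evaluate $H$ at polynomially many fixed values of $z$, and interpolate. For every fixed $z$, the polynomial $\det Q_0$ equals $1$ at $\xi=0$, so it is nonzero. By the Schwartz–Zippel lemma, $Q_0$ is invertible at all evaluation points and the lowest coefficient of $H$ survives, except with an arbitrarily small inverse polynomial probability. This yields the minimum weight.

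To recover a solution, try discarding each arc and each option with $j\ge1$ in turn. Make the deletion permanent if the minimum is unchanged. Every remaining item then belongs to every remaining optimal solution, so the remaining items form such a solution. A union bound over these calls gives the success probability. ∎

Lemmas 9 and 10 give the following.

**Theorem 6.** *Consider a directed single-source FLCC instance with unit demand, nondecreasing $a$-Lipschitz costs, convex functions $x\ell_e(x)$, and paths of at most $M$ edges. With probability at least $2/3$, a solution within additive error $\epsilon$ of the optimum can be found in time $9^{aM/\epsilon}$ times a polynomial in the input size and $aM/\epsilon$.*

## 7 Conclusion and Open Questions

For single-source *FLSC* with nondecreasing Lipschitz costs, the best exponent for additive error $\epsilon$ is $aM/\epsilon$, up to polylogarithmic factors and assuming ETH. Allowing $\epsilon$-Nash flows does not change this. For convex total edge costs, central routing removes the parameter from the exponent of $n$.

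It remains open whether the polylogarithmic gap between Theorems 2 and 5 can be closed, and whether the term $\kappa^2$ in Theorem 3 can be reduced. We also do not know whether Theorem 6 holds without convexity.

## Appendix A: On Computing Equilibria

*Proof of Lemma 2.* Let $\theta=\min\{\eta/2,\ \eta^2/(8\Lambda)\}$ and $N=\lceil\Lambda/\theta\rceil$. Replace each edge $e$ by $N+1$ parallel copies of capacity $1/N$, with unit costs $\ell_e(i/N)$ for $0\le i\le N$. Join each node of finite toll to a new sink by an uncapacitated edge of cost $p_v$.

Compute a minimum-cost flow $x$. Since costs are nonnegative, we may take it acyclic in $G$, so that $x_e\le1$. We may also assume that the copies of each edge fill in order.

Take optimal dual potentials $\pi$ that vanish at the sink. For $e=(u,v)$, copy $\lfloor Nx_e\rfloor$ is unsaturated. If $x_e>0$, copy $\lceil Nx_e\rceil-1$ carries flow. Complementary slackness gives
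$$\pi_u-\pi_v\le\ell_e(x_e),\qquad\text{and}\qquad\pi_u-\pi_v\ge\ell_e(x_e)-a/N\ \text{ if }x_e>0.$$
It also gives $\pi_v\le p_v$, with equality if $y_v>0$. Thus every path from $s$ has tolled cost at least $\pi_s$. Every used path from $s$ that ends at a node with $y_v>0$ has tolled cost at most $\pi_s+\theta$.

The tolled path costs are the partial derivatives of $\Phi_p$, so convexity gives $\Phi_p(x)\le\phi(p)+\theta$. The value of the minimum-cost flow differs from $\Phi_p(x)$ by at most $\sum_e ax_e/N\le\theta$. It therefore estimates $\phi(p)$ to within $\eta$. By Lemma 1(i), the cheapest tolled path costs under $x$ estimate each $L_s(p)$, and hence $R(p)$, to within $\sqrt{2\Lambda\theta}\le\eta/2$.

Finally, suppose that $p$ is the toll vector of a set $F$. Since $x$ is acyclic, every used path to $F$ extends to a used path ending at a node with $y_v>0$. Costs are nonnegative, so the original path costs at most $\pi_s+\theta$. Hence $x$ is a $\theta$-Nash flow. Lemma 1(ii) gives $RC(x)\le R(F)+\theta+\sqrt{2\Lambda\theta}\le R(F)+\eta$. ∎
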